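\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathbf T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\mathfrak R_n}

\title{Anchors in Place of Linearity: Minimax Rates on Sparse\\ Endogenous Graphs with Anonymous Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single experiment on an interference graph whose edges respond to treatment. Each of $n$ units has $k\ge1$ known anchor edges, which are always present, and at most $H\ge1$ further edges, which can carry treatment but may be invisible unless treated. Its bounded outcome is a unit-specific function of its number of treated neighbors. Earlier work on anchors takes this function to be linear. Suppose that degrees are bounded, that $H$ is known, and that each edge depends only on the treatment of its own randomization unit. We show that, with no restriction on the function, the total treatment effect can be estimated uniformly consistently if and only if $k\ge H$. The minimax error over all designs and estimators is then of order $n^{-1/(H+3)}$, and consistency requires treating a vanishing share of units. More generally, for polynomial responses of degree at most $q$, the minimax error has order $n^{-1/2}$ if $k\ge q$, order $n^{-1/(H+3)}$ if $H\le k<q$, and order one otherwise. Our estimator comes with confidence intervals. It extends to unipartite graphs and, given more anchors, to edges that depend on known, bounded sets of peers.
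\end{abstract}

\section{Introduction}
\subsection{Background}
An intervention on a platform can change who is connected to what. A treated group gains members, and a treated product reaches buyers who would not otherwise have seen it. The graph recorded during an experiment then depends on the assignment. In particular, it omits edges that a full launch would create to units that happened to be in control.

\citet{wang} formalized this problem. They showed that a known \emph{anchor subgraph}, made of edges that exist under every assignment, yields an unbiased and consistent estimator of the total treatment effect (TTE). Their argument uses two restrictions. Outcomes must be linear in exposure, and each edge may depend only on the treatment of its own randomization unit. They point to both restrictions, and to variance estimation, as directions for further work.

Linearity appears to be essential. On a fixed, known graph of bounded degree it can be dropped, because one can reweight the units whose neighbors are all treated. On an endogenous graph those units cannot be recognized. A unit that shows no new edge may have none to gain, or it may have one whose other endpoint was left in control, and these two kinds of unit can have very different outcomes. We ask when the TTE can be learned in spite of this, and how accurately.

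\subsection{Our Contributions}
We let each outcome be an arbitrary bounded, unit-specific function of the number of treated neighbors in the realized graph. The response function may be related in any way to the unit's hidden edges. Suppose each unit has $k\ge1$ anchors and at most $H\ge1$ hidden neighbors, degrees are bounded, and edges depend only on their own randomization unit. Let $q\in\{1,2,\dots,\infty\}$ bound the polynomial degree of the response, with $q=\infty$ meaning no restriction. Our main result, Theorem~\ref{thm:minimax}, gives the order of the minimax root mean squared error over all single-round designs and all estimators:
\[
\begin{array}{ll}
n^{-1/2}&\text{if }k\ge q,\\[2pt]
n^{-1/(H+3)}&\text{if }H\le k<q,\\[2pt]
1&\text{if }k<\min(H,q).
\end{array}
\]
These rates hold on every anchor graph with the stated degrees. The model of \citet{wang}, with their default weights, is the case $q=1$.

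The second line says that \emph{no functional form is needed once a unit has as many anchors as hidden neighbors}, and the third says that this threshold is exact. The reason is that anchors can serve as offsets. When a new treated edge appears, leaving one anchor untreated restores the exposure the unit would have had without it. We then see the outcome for the case in which the edge stays hidden, for a unit known to have that edge.

The result also has a consequence for design. When $q>k$, a design that treats a share $\bar p$ of the units has worst-case error at least of order $\bar p$, up to an $O(n^{-1/2})$ term (Theorem~\ref{thm:necessary}). An ordinary 50--50 experiment is therefore inconsistent under every analysis, while a suitably small experiment is consistent when $k\ge H$.

Our estimator also covers edges that depend on known, bounded sets of peers, provided there are more anchors (Theorem~\ref{thm:upper}). A plain sum of squares yields valid confidence intervals, although the dependence between units is partly unobserved (Theorem~\ref{thm:ci}).

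\subsection{Related Work}
The closest work is \citet{wang}, from which we take the framework, the edge formation models and the notion of an anchor. Their outcome model extends that of \citet{harshaw}. \citet{comola} and \citet{gao} also allow treatment to change the network, using linear models with shared coefficients. \citet{zhang} identifies spillover effects nonparametrically when links are missing through mismeasurement. Here links are missing because of the assignment.

The assumption that only the number of treated neighbors matters is known as stratified or anonymous interference \citep{hudgens,manski13,liwager}. On a fixed, known graph, inverse probability weighting needs no functional form \citep{aronow}, and minimax risk over designs and estimators has been studied by \citet{kandiros26} and \citet{karwa}. On an unknown graph, \citet{cortez} use polynomial interpolation over several rounds of a rollout. We have one round and do not need a bound on the polynomial degree.

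Several ingredients have precedents. Alternating binomial weights are classical in estimation from subsamples \citep{goodman,frank} and appear in lossy population recovery \citep{polyanskiy}. Using exogenous variation to compensate for an endogenous regressor is the idea behind \citet{vytlacil}. Selecting a sparse random set of units to receive a target exposure resembles the design of \citet{kandiros24}. Our interval for the control mean is a worst-case bound in the manner of \citet{manski90}. To our knowledge, the offset estimator, the threshold $k\ge H$ and the rate $n^{-1/(H+3)}$ are new.

\subsection{Outline of the Paper}
Section~\ref{sec:setup} gives the setup and two examples, and Section~\ref{sec:edges} describes edge formation. Section~\ref{sec:est} presents the design, the estimator and confidence intervals. Section~\ref{sec:minimax} gives the minimax rates. Section~\ref{sec:uni} treats unipartite graphs and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

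\section{Setup}\label{sec:setup}
Let $\mathcal A$ be a set of $n$ analysis units and $\mathcal R$ a finite set of randomization units. Under an assignment $\T\in\{0,1\}^{\mathcal R}$, the indicator of edge $(a,r)$ is $E_{ar}(\T)$ and the outcome of $a$ is $Y_a(\T)$. These functions are fixed and unknown. We draw $\T$ once and observe $e_{ar}=E_{ar}(\T)$ and $y_a=Y_a(\T)$. The TTE is
\[
\mu=\mu_1-\mu_0,\qquad \mu_1=\frac1n\sum_aY_a(\mathbf 1),\qquad \mu_0=\frac1n\sum_aY_a(\mathbf 0).
\]

\begin{defi}[Anchors and hidden neighbors]\label{def:graph}
Each $a$ has a known set of anchors $V_a\subset\mathcal R$, with $E_{ar}\equiv1$ for $r\in V_a$. Its hidden neighbors form the unknown set
\[
U_a=\{r\notin V_a: T_rE_{ar}(\T)=1\text{ for some }\T\}.
\]
We write $k_a=|V_a|$. There are known bounds $K$, $H\ge1$ and $d$ such that $1\le k_a\le K$, $|U_a|\le H$, and each $r$ belongs to at most $d$ of the sets $V_a\cup U_a$.
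\end{defi}

\begin{defi}[Anonymous response]\label{def:outcome}
Let $x_a(\T)=\sum_rT_rE_{ar}(\T)$. Outcomes satisfy $Y_a(\T)=f_a(x_a(\T))$ for an unknown function $f_a:\{0,\dots,k_a+|U_a|\}\to[0,1]$.
\end{defi}

We split the realized exposure as $x_a=z_a+N_a$, where $z_a$ counts treated anchors and $N_a$ counts the other treated neighbors. Both are observed. Let $U_a^*=\{r\notin V_a:E_{ar}(\mathbf 1)=1\}\subset U_a$ and $h_a=|U_a^*|$. Then
\[
Y_a(\mathbf 1)=f_a(k_a+h_a),\qquad Y_a(\mathbf 0)=f_a(0),
\]
and $h_a$ is unobserved.

\begin{remark}
Edges may be created or destroyed by treatment. The bound $H$ covers every non-anchor edge that can carry treatment, including pre-existing edges that are not trusted as anchors. Definition~\ref{def:outcome} with linear $f_a$ is the model of \citet{wang} with weights that are equal within each analysis unit.
\end{remark}

In the next two examples $k_a=H=1$, a hidden edge is present exactly when its randomization unit is treated, and treatments are independent Bernoulli$(p)$.

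\begin{example}[The treated mean can be recovered]\label{ex:one}
Write $Y_a(\mathbf 1)=f_a(1)+h_a\{f_a(2)-f_a(1)\}$. Whatever $N_a$ is, one of the two treatments of the anchor gives $x_a=1$, so inverse probability weighting estimates $f_a(1)$. The event $N_a=1$ has probability $ph_a$. On this event the two treatments of the anchor reveal $f_a(2)$ and $f_a(1)$ respectively. Their weighted contrast, multiplied by $N_a/p$, is unbiased for the second term.
\end{example}

\begin{example}[The control mean cannot]\label{ex:zero}
Let half of the units have $h_a=0$ and half have $h_a=1$. In one population, $f_a(0)=1$ for a fraction $1-p$ of the first half. In another, $f_a(0)=1$ for all of the second half. All other values are zero. A randomly chosen unit has the same law of $(z_a,N_a,y_a)$ in both populations, but the control means differ by $p/2$.
\end{example}

The ambiguity in Example~\ref{ex:zero} vanishes as $p\to0$, while Example~\ref{ex:one} works for every $p\in(0,1)$. This suggests running a small experiment and paying for it in variance.

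\section{Models of Edge Formation}\label{sec:edges}
We use the $S_r$-driven model of \citet{wang}, with a bound on the dependence sets.

\begin{defi}\label{def:edges}
Edges are $S_r$-driven of order $s$ if there are known sets $S_r\subset\mathcal R$, with $r\in S_r$, such that $E_{ar}(\T)$ depends only on the treatments in $S_r$. Each $S_r$ has at most $s$ elements, and each randomization unit belongs to at most $s$ of these sets. When $s=1$, edges are called $r$-driven.
\end{defi}

For example, $S_r$ may consist of a product and its close substitutes. The way in which an edge depends on these treatments is arbitrary and may differ across analysis units. For $Q\subset\mathcal R$ we write $S(Q)=\bigcup_{r\in Q}S_r$.

\section{A TTE Estimator without Linearity}\label{sec:est}
\subsection{Estimation Strategy}
Let $c_i(j)=(-1)^{i-j}\binom ij$ for $0\le j\le i$, and $c_i(j)=0$ otherwise. The $i$th forward difference of $f$ is $\Delta^if(x)=\sum_jc_i(j)f(x+j)$. Newton's formula gives
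\begin{equation}\label{eq:newton}
Y_a(\mathbf 1)=\sum_{i=0}^{h_a}\binom{h_a}{i}\Delta^if_a(k_a)=\sum_{Q\subset U_a^*}\Delta^{|Q|}f_a(k_a).
\end{equation}
The data usually cannot confirm that a set $Q$ \emph{equals} $U_a^*$. They can confirm that $Q$ is \emph{contained} in $U_a^*$, since it is enough to treat $S(Q)$ and look at the edges. When this happens, $a$ has between $|Q|$ and $H$ treated hidden neighbors. By withholding treatment from at most $H$ anchors, we can therefore reach each of the exposures $k_a,\dots,k_a+|Q|$. These are exactly the exposures that the term for $Q$ in \eqref{eq:newton} requires.

\subsection{Using Anchors as Offsets}
\paragraph{The design.} There is a \emph{seed} for each $r\in\mathcal R$ and a \emph{probe} for each $a\in\mathcal A$. We call these \emph{sources}. Each source is switched on independently with probability $p$. Independently, each probe draws a size uniformly from $\{0,\dots,H\}$ and a uniformly random set $D_a\subset V_a$ of that size.
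\begin{itemize}
\item If seed $r$ is on, it treats every unit in $S_r$. Its \emph{footprint} is $S_r$.
\item If probe $a$ is on, it treats every unit in $V_a\setminus D_a$. Its footprint is $V_a$.
\end{itemize}
Units that no source treats are in control. The design does not use the hidden edges.

\paragraph{The estimator.} Let $W_a=\{r:S_r\cap V_a\ne\emptyset\}$, which contains $V_a$. A source is \emph{near} $a$ if its footprint meets $W_a$. For $Q\subset\mathcal R\setminus V_a$ with $|Q|\le H$, let $\Omega_{aQ}$ be the event that probe $a$ and the seeds in $Q$ are on, and all other sources near $a$ are off. Define
\[
\pi_{aQ}=\Pp(\Omega_{aQ}),\qquad F_{aQ}=V_a\setminus S(S(Q)),\qquad \kappa_{aQ}(i)=\Pp(D_a\subset F_{aQ},\,|D_a|=i).
\]
All three are known. The set $F_{aQ}$ consists of anchors that can be withheld on $\Omega_{aQ}$ without disturbing any other treated edge of $a$. For $r$-driven edges, $F_{aQ}=V_a$ and $\kappa_{aQ}(i)=1/(H+1)$. Put
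\begin{equation}\label{eq:psi}
\psi_{aQ}=y_a\,c_{|Q|}(x_a-k_a)\,\frac{\I(\Omega_{aQ})\,\I(D_a\subset F_{aQ})}{\pi_{aQ}\,\kappa_{aQ}(|D_a|)}\prod_{r\in Q}e_{ar},\qquad \psi_a=\sum_Q\psi_{aQ}.
\end{equation}
Only subsets of the treated non-anchor neighbors of $a$ contribute, so there are at most $2^H$ nonzero terms. Our estimators are
\[
\hat\mu_1=\frac1n\sum_a\psi_a,\qquad \hat\mu=\hat\mu_1-\frac1n\sum_ay_a.
\]

\begin{theorem}\label{thm:upper}
In the setting of Definitions~\ref{def:graph}--\ref{def:edges}, suppose (a) $k_a\ge s^2H$ for all $a$; and (b) $0<p\le1/\{2Ks(s+d)\}$. Let $\Gamma=(H+1)\binom{s^2H}{H}$. Then $\E\psi_a=Y_a(\mathbf 1)$ for every $a$, and
\begin{equation}\label{eq:rmse}
\sqrt{\E(\hat\mu-\mu)^2}\le 2K(s+d)\,p+3^{H+1}\sqrt{\frac{Ksd\,\Gamma}{n\,p^{H+1}}}.
\end{equation}
In particular, for fixed $K,H,s,d$, the choice $p=n^{-1/(H+3)}$ gives error $O(n^{-1/(H+3)})$.
\end{theorem}

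\subsection{Confidence Intervals}
Two units are dependent if they share a hidden neighbor, and this is usually not observed. Under our design these covariances are smaller than the worst-case variance by a factor of order $p$, so they need not be estimated. Let
\[
\sigma^2=\Var(\hat\mu_1),\qquad \hat\sigma^2=\frac1{n^2}\sum_a\psi_a^2,\qquad v_n=\frac1{np^{H+1}}.
\]
For the control mean, let $\eta=n^{-1}\sum_a\I(x_a>0)$ and $\mu_0^-=n^{-1}\sum_ay_a\I(x_a=0)$. Then $\mu_0^-\le\mu_0\le\mu_0^-+\eta$ under every assignment.

\begin{theorem}\label{thm:ci}
Consider any sequence of populations satisfying the assumptions of Theorem~\ref{thm:upper}, with $K,H,s,d$ fixed, $p\to0$ and $v_n\to0$.
\begin{enumerate}
\item $(\hat\sigma^2-\sigma^2)/v_n\to0$ in probability. If $\liminf\sigma^2/v_n>0$, then $(\hat\mu_1-\mu_1)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$.
\item Fix $\alpha\in(0,1)$ and $\epsilon>0$, and let $w=\Phi^{-1}(1-\alpha/2)\sqrt{\hat\sigma^2+\epsilon v_n}$, where $\Phi$ is the standard normal distribution function. With no condition on $\sigma^2$, the interval
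\[
\bigl[\hat\mu_1-\mu_0^--\eta-w,\ \ \hat\mu_1-\mu_0^-+w\bigr]
\]
has asymptotic coverage at least $1-\alpha$ for $\mu$. Its expected length is $O(p+\sqrt{v_n})$.
\end{enumerate}
\end{theorem}

\section{Minimax Rates}\label{sec:minimax}
In this section edges are $r$-driven. Fix an anchor graph in which every analysis unit has $k$ anchors and every randomization unit is an anchor of at most $d-1$ analysis units. The second condition leaves room for hidden edges. Let $\mathcal C_q$ be the set of populations with this anchor graph that satisfy Definitions~\ref{def:graph} and~\ref{def:outcome}, and in which each $f_a$ agrees with a polynomial of degree at most $q$. The minimax risk is
\[
\Risk=\inf_{\text{design},\ \tilde\mu}\ \sup_{\mathcal C_q}\ \sqrt{\E(\tilde\mu-\mu)^2}.
\]
A design is any distribution of $\T$, which may depend on the anchor graph. The estimator $\tilde\mu$ may use $\T$, the whole realized graph, all outcomes, and any auxiliary randomness.

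\begin{theorem}\label{thm:minimax}
Fix $k,H\ge1$, $d\ge2$ and $q\in\{1,2,\dots,\infty\}$. There are positive constants $c,C,n_0$, depending only on $k,H,d$, such that $c\rho_n\le\Risk\le C\rho_n$ for every $n\ge n_0$ and every such anchor graph, where
\[
\rho_n=\begin{cases}
n^{-1/2}&\text{if }k\ge q,\\
n^{-1/(H+3)}&\text{if }H\le k<q,\\
1&\text{if }k<\min(H,q).
\end{cases}
\]
\end{theorem}

The middle rate balances two errors. If a share $p$ is treated, the control mean is ambiguous to order $p$. A unit with $H$ hidden neighbors is fully exposed only if those neighbors and its anchors are all treated. Against an unfavorable placement of the hidden edges, no design achieves this for more than about $np^{H+1}$ such units. Setting $p=(np^{H+1})^{-1/2}$ gives the rate.

The next result shows that both the vanishing treated share and the anonymity assumption are needed.

\begin{theorem}\label{thm:necessary}
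In the setting of Theorem~\ref{thm:minimax}, the following hold for suitable $c>0$ and $n_0$ depending only on $k,H,d$, and all $n\ge n_0$.
\begin{enumerate}
\item Suppose $q>k$. If a design treats an expected share $\bar p$ of $\mathcal R$, then every estimator satisfies $\sup_{\mathcal C_q}\E|\tilde\mu-\mu|\ge c\bar p-2n^{-1/2}$.
\item If outcomes may be arbitrary $[0,1]$-valued functions $g_a(z_a,N_a)$ of the two counts separately, the minimax risk is at least $c$, even when $k\ge H$.
\end{enumerate}
\end{theorem}

Part 2 also explains why we use equal weights. If anchors had weight one and other edges an irrational weight, the weighted exposure would determine both counts.

Our bounds also locate the largest number of hidden neighbors that a sample of size $n$ can support.

\begin{corollary}\label{cor:growth}
Let $q=\infty$, fix $d\ge2$ and $\epsilon\in(0,1)$, and let $k$ and $H$ vary with $n$ subject to $1\le H\le k=O(\log n)$. If $H\le(1-\epsilon)\log n/\log\log n$, then $\Risk\to0$. If $H\ge(1+\epsilon)\log n/\log\log n$, then $\liminf\Risk>0$.
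\end{corollary}

\section{Endogenous Unipartite Graphs}\label{sec:uni}
Now let $\mathcal A=\mathcal R$, and exclude $r=a$ from $x_a$, $V_a$, $U_a$, $U_a^*$ and the sets $Q$. We allow a unit's own treatment to affect both its outcome and its edges. That is, $Y_a(\T)=f_a(T_a,x_a(\T))$ for an arbitrary $[0,1]$-valued $f_a$, and $E_{ar}(\T)$ depends on the treatments in $S_r\cup\{a\}$. With $s=1$, this includes undirected friendships that depend arbitrarily on the treatments of both endpoints.

We change the design so that probe $a$ also treats $a$. In the definitions of $\eta$ and $\mu_0^-$, we replace $x_a$ by $x_a+T_a$.

\begin{corollary}\label{cor:uni}
With these changes, Theorems~\ref{thm:upper} and~\ref{thm:ci} hold with $K+1$ and $d+1$ in place of $K$ and $d$.
\end{corollary}

\section{Conclusion}\label{sec:concl}
Under anonymous interference with bounded degrees and $r$-driven edges, the TTE can be estimated uniformly consistently exactly when the number of anchors reaches either the degree of the response or the bound on hidden neighbors. The first route gives the parametric rate. The second needs no functional form, but is slower and requires a small treated share.

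The rate $n^{-1/(H+3)}$ is useful mainly for very large populations with few hidden edges per unit. The lower bounds show that doing better requires further assumptions, and smoothness of the response is a natural one to study. Our procedure needs a known bound $H$, and we do not claim that the condition $k_a\ge s^2H$ is sharp for $s>1$. Theorem~\ref{thm:ci} concerns our estimator, and does not settle variance estimation for the linear estimator of \citet{wang}.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{The Estimator and Confidence Intervals}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the probabilities in \eqref{eq:psi}.} Each randomization unit lies in at most $s+d$ footprints, and $|W_a|\le Ks$. So at most $Ks(s+d)$ sources are near $a$, and assumption (b) gives
\begin{equation}\label{eq:pi}
\pi_{aQ}\ge p^{|Q|+1}\{1-Ks(s+d)p\}\ge\tfrac12p^{|Q|+1}.
\end{equation}
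For $r\in Q$, the set $S(S_r)$ has at most $s^2$ elements, one of which is $r\notin V_a$. Hence $k_a-|F_{aQ}|\le(s^2-1)H$, and $|F_{aQ}|\ge H$ by assumption (a). For $0\le i\le H$,
\begin{equation}\label{eq:kappa}
\frac1{\kappa_{aQ}(i)}=(H+1)\prod_{l=0}^{i-1}\frac{k_a-l}{|F_{aQ}|-l}\le(H+1)\prod_{l=0}^{H-1}\Bigl(1+\frac{(s^2-1)H}{H-l}\Bigr)=\Gamma.
\end{equation}

\emph{Step 2: withholding anchors has a known effect.} On $\Omega_{aQ}$, all of $S_r$ is treated for each $r\in Q$, so $e_{ar}=E_{ar}(\mathbf 1)$. Thus $\psi_{aQ}\equiv0$ unless $Q\subset U_a^*$. Fix $Q\subset U_a^*$. Condition on all the randomness except $D_a$. This determines whether $\Omega_{aQ}$ occurs; suppose it does. Then $\prod_{r\in Q}e_{ar}=1$. We claim that
\begin{equation}\label{eq:offset}
x_a=k_a-|D_a|+N\qquad\text{whenever }D_a\subset F_{aQ},
\end{equation}
where $N$ does not depend on $D_a$ and $|Q|\le N\le H$.

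The only sources that treat units in $W_a$ are probe $a$ and the seeds in $Q$. The set $D_a$ is disjoint from $S(S(Q))\supset S(Q)$. So the treated anchors are exactly $V_a\setminus D_a$.

Now take $r\notin V_a$. Its treatment does not depend on $D_a$, and if it is untreated it contributes nothing to $x_a$. Suppose it is treated. If $r\notin W_a$, then $S_r$ is disjoint from $V_a$. If $r\in W_a$, then $r\in S(Q)$, so $S_r\subset S(S(Q))$ is disjoint from $F_{aQ}$. In both cases the treatments in $S_r$, and hence $e_{ar}$, are the same for all $D_a\subset F_{aQ}$. This proves \eqref{eq:offset}. Every member of $Q$ is a treated neighbor, so $|Q|\le N\le|U_a|\le H$.

\emph{Step 3: unbiasedness.} By \eqref{eq:offset}, the conditional expectation of $\psi_{aQ}$ on $\Omega_{aQ}$ is
\[
\frac1{\pi_{aQ}}\sum_{i=0}^Hc_{|Q|}(N-i)\,f_a(k_a+N-i)=\frac{\Delta^{|Q|}f_a(k_a)}{\pi_{aQ}}.
\]
The equality holds because $N-i$ ranges over $\{N-H,\dots,N\}$, which contains $\{0,\dots,|Q|\}$. Therefore $\E\psi_{aQ}=\Delta^{|Q|}f_a(k_a)$. Summing over $Q\subset U_a^*$ and using \eqref{eq:newton} gives $\E\psi_a=Y_a(\mathbf 1)$.

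\emph{Step 4: variance.} The same conditioning, with \eqref{eq:pi} and \eqref{eq:kappa}, gives
\[
\E\psi_{aQ}^2\le\frac{\Gamma}{\pi_{aQ}}\sum_j\binom{|Q|}{j}^2\le2\Gamma\,4^{|Q|}p^{-|Q|-1}.
\]
By Minkowski's inequality,
\[
\E\psi_a^2\le\frac{2\Gamma}p\Bigl(1+\frac2{\sqrt p}\Bigr)^{2h_a}\le2\Gamma\,9^Hp^{-H-1}.
\]
We regard $D_a$ as part of probe $a$. Both $x_a$ and $\psi_a$ are functions of the sources whose footprints meet $X_a=W_a\cup S(U_a)$. A randomization unit lies in at most $sd$ of the sets $W_a$ and at most $sd$ of the sets $S(U_a)$. Footprints have at most $\max(K,s)=K$ elements. So each source affects at most $L=2Ksd$ analysis units, and Lemma~\ref{lem:read} below gives
\[
\Var(\hat\mu_1)\le\frac{2L\Gamma\,9^H}{np^{H+1}}.
\]

\emph{Step 5: the control mean.} Since $y_a=Y_a(\mathbf 0)$ when $x_a=0$, we have $|n^{-1}\sum_ay_a-\mu_0|\le\eta$. The event $x_a>0$ requires a treated member of $V_a\cup U_a$, so $\E\eta\le(K+H)(s+d)p\le2K(s+d)p$. Lemma~\ref{lem:read} gives $\Var(\eta)\le L/(4n)$. Hence
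\[
\sqrt{\E(\hat\mu-\mu)^2}\le 2K(s+d)p+\sqrt{\frac L{4n}}+3^H\sqrt{\frac{2L\Gamma}{np^{H+1}}},
\]
which implies \eqref{eq:rmse}.
\end{proof}

\begin{lemma}\label{lem:read}
Let $Z_1,\dots,Z_n$ be square-integrable functions of independent sources, with each source an argument of at most $L$ of them. Then $\Var(\sum_aZ_a)\le L\sum_a\Var(Z_a)$.
\end{lemma}
\begin{proof}
This is a standard consequence of the Hoeffding decomposition $Z_a-\E Z_a=\sum_{J\ne\emptyset}Z_{aJ}$, where $J$ ranges over sets of sources. Components with different $J$ are orthogonal. For each $J$, at most $L$ of the $Z_{aJ}$ are nonzero. By Cauchy--Schwarz, $\sum_J\E(\sum_aZ_{aJ})^2\le L\sum_a\sum_J\E Z_{aJ}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Constants here depend only on $K,H,s,d$. By \eqref{eq:pi} and \eqref{eq:kappa},
\[
|\psi_{aQ}|\le Cp^{-|Q|-1}\,\I(\text{probe $a$ and the seeds in $Q$ are on}).
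\]
Summing over $Q\subset U_a^*$ gives $\E|\psi_a|^j\le Cp^{-(j-1)(H+1)}$ for $j=2,3,4$. For $a\ne b$ the two probes are distinct sources, so
\[
\E|\psi_{aQ}\psi_{bQ'}|\le Cp^{|Q\cup Q'|+2}p^{-|Q|-|Q'|-2}=Cp^{-|Q\cap Q'|}\le Cp^{-H}.
\]
Each $\psi_a$ depends on boundedly many sources, and each source affects at most $L$ units. So the $\psi_a$ have a dependency graph of bounded degree. Since $|\E\psi_a|\le1$, we get $|\sigma^2-\E\hat\sigma^2|\le Cp^{-H}/n=Cpv_n$. By Lemma~\ref{lem:read}, $\Var(\hat\sigma^2)\le Ln^{-4}\sum_a\E\psi_a^4\le Cv_n^3$. Together these give $(\hat\sigma^2-\sigma^2)/v_n\to0$ in probability.

Theorem 3.6 of \citet{ross} concerns centered variables $Z_a$ with finite fourth moments, dependency neighborhoods of size at most $D$, and $\sigma^2=\Var(\sum_aZ_a)$. It bounds the Wasserstein distance from $\sum_aZ_a/\sigma$ to $\mathcal N(0,1)$ by
\[
\frac{D^2}{\sigma^3}\sum_a\E|Z_a|^3+\sqrt{\frac{28}\pi}\,\frac{D^{3/2}}{\sigma^2}\Bigl(\sum_a\E Z_a^4\Bigr)^{1/2}.
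\]
For $Z_a=(\psi_a-\E\psi_a)/n$ this is $O(v_n^2/\sigma^3+v_n^{3/2}/\sigma^2)$. It tends to zero if $\liminf\sigma^2/v_n>0$, and part 1 follows from Slutsky's lemma.

The interval covers $\mu$ whenever $|\hat\mu_1-\mu_1|\le w$. The ratio $\sigma^2/v_n$ is bounded, so every subsequence has a further subsequence along which it converges. If the limit is positive, part 1 gives asymptotic coverage at least $1-\alpha$. If the limit is zero, Chebyshev's inequality and $w\ge\Phi^{-1}(1-\alpha/2)\sqrt{\epsilon v_n}$ give coverage tending to one. The length is $\eta+2w$, where $\E\eta=O(p)$ and $\E\hat\sigma^2=O(v_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uni}]
Footprints now have at most $K+1$ elements, and each unit lies in at most $s+d+1$ of them, so Step 1 holds with the new constants. On $\Omega_{aQ}$ we have $T_a=1$ whatever $D_a$ is. Steps 2 and 3 therefore apply to $f_a(1,\cdot)$, with $r=a$ excluded. In Step 4 we add $a$ to $X_a$, so each unit lies in at most $2sd+1\le2s(d+1)$ of these sets. In Step 5, $\Pp(x_a+T_a>0)\le(K+H+1)(s+d+1)p$. The proof of Theorem~\ref{thm:ci} is unchanged.
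\end{proof}

\subsection{Tools for the Lower Bounds}
We place hidden edges at random, so that the design can control only the treated share of the pool they are drawn from. Call $(A,P,\ell)$ \emph{admissible} if $A\subset\mathcal A$ is nonempty, $P\subset\mathcal R$ contains no anchor of a unit in $A$, $1\le\ell\le H$, and $|P|\ge100\ell|A|$.

A \emph{prior} consists of a distribution for a parameter $\theta$ and, for each $\theta$, a law $\Pi_\theta$ for a pair $(h,g)$. Here $h\in\{0,\dots,\ell\}$, and $g(z,N)\in[0,1]$ is a response to $z\le k$ treated anchors and $N\le h$ treated hidden neighbors. Anonymous responses have $g(z,N)=f(z+N)$. Put $\tau(\theta)=\E_\theta[g(k,h)-g(0,0)]$.

Fix an assignment $\T$, and let $t$ be the treated share of $P$. The \emph{ideal experiment} draws $\theta$ and then, independently for each $a\in A$, draws $(h_a,g_a)\sim\Pi_\theta$ and $N_a\sim\text{Bin}(h_a,t)$. It reveals $N_a$ and $y_a=g_a(z_a,N_a)$. We say that the prior has \emph{gap} $\gamma(\T)\ge0$ if every randomized estimator in this experiment misses $\tau(\theta)$ by at least $\gamma(\T)$ with probability at least $1/4$. A gap of zero is always valid.

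\begin{lemma}\label{lem:reduce}
Suppose $(A,P,\ell)$ is admissible and a prior has gap $\gamma(\T)$ for each $\T$. Then for every design and estimator,
\[
\sup\E|\tilde\mu-\mu|\ge\frac{|A|}{5n}\,\E\gamma(\T)-\frac2{\sqrt n}.
\]
The supremum is over $r$-driven populations satisfying Definition~\ref{def:graph} whose responses are either zero or in the support of the prior.
\end{lemma}
\begin{proof}
We construct a random population, independent of the design. Draw $\theta$ and $(h_a,g_a)_{a\in A}$ as above. Independently, draw a uniformly random injection $\iota:A\times\{1,\dots,\ell\}\to P$. For $a\in A$, let $U_a=\{\iota(a,i):i\le h_a\}$, and set $E_{ar}(\T)=T_r$ for $r\in U_a$. All other non-anchor edges are always absent, and units outside $A$ have outcome zero. Each $r$ receives at most one hidden edge, so the degree bounds hold.

Condition on $\T$ and on any auxiliary randomness. The indicators $T_{\iota(a,i)}$ are a sample without replacement of size $\ell|A|$ from a two-color urn of size $|P|$. By Theorem 4 of \citet{diaconis}, samples of size $j$ with and without replacement from a two-color urn of size $M$ assign probabilities that differ by at most $2j/M$ to any event. So these indicators are within total variation distance $0.02$ of independent Bernoulli$(t)$ variables.

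Given $\theta$, the pairs $(h_a,g_a)$ and these indicators, the realized non-anchor neighborhoods are disjoint sets of sizes $N_a$, chosen uniformly among the treated members of $P$. Their law depends only on $(N_a)_{a\in A}$. Thus $(n/|A|)\tilde\mu$ is a randomized function of $(N_a,y_a)_{a\in A}$, through a rule that does not involve $\theta$. Extend this rule arbitrarily to counts that cannot occur, and apply it in the ideal experiment. By the definition of the gap and the total variation bound,
\[
\Pp\Bigl(\bigl|\tilde\mu-\tfrac{|A|}n\tau(\theta)\bigr|\ge\tfrac{|A|}n\gamma(\T)\Bigr)\ge0.25-0.02.
\]
Given $\theta$, the TTE has mean $(|A|/n)\tau(\theta)$ and variance at most $1/n$. It is therefore within $10/\sqrt n$ of this mean with probability at least $0.99$. So $|\tilde\mu-\mu|\ge(|A|/n)\gamma(\T)-10/\sqrt n$ with probability at least $1/5$. Average over the design, and bound the average over populations by the supremum.
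\end{proof}

The next lemma is Le Cam's two-point argument, averaged over a cube. The shift $v$ may depend on $\T$ even though the prior does not. This is what handles designs that randomize the treated share.

\begin{lemma}\label{lem:shift}
Let $\theta$ be uniform on $\Theta=[1/4,3/4]^J$, let $\tau$ be affine, and let $\|v\|_1\le1/8$. Suppose that the laws of the data under $\theta$ and $\theta+v$ are within total variation distance $1/3$ whenever both lie in $\Theta$. Then every randomized estimator misses $\tau(\theta)$ by at least $\frac12|\tau(\theta+v)-\tau(\theta)|$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
The set $\{\theta\in\Theta:\theta+v\in\Theta\}$ has prior probability $\prod_j(1-2|v_j|)\ge3/4$. For $\theta$ in this set, the probabilities of missing under $\theta$ and under $\theta+v$ sum to at least $2/3$. Integrating over the set shows that twice the overall probability of missing is at least $1/2$.
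\end{proof}

In all the priors below, $\theta$ is uniform on a cube as in Lemma~\ref{lem:shift}, with one coordinate $\theta_h$ for each possible value of $h$. Given $h$, we draw $\xi\sim\text{Bernoulli}(\theta_h)$, and $\xi$ determines the response. We write $u=1-t$. The law of $h$, and hence that of $N$, does not depend on $\theta$.

\begin{lemma}[Control prior]\label{lem:control}
Let $h$ be uniform on $\{0,\ell\}$ and $f(x)=\xi\,\I(x=0)$. This prior has gap $(1-u^\ell)/64$. For $\ell=1$ the gap is $t/64$ and the responses have degree at most $k+1$.
\end{lemma}
\begin{proof}
We have $\tau(\theta)=-(\theta_0+\theta_\ell)/2$. The outcome is one only if $z_a=N_a=0$. When $z_a=0$, this has probability $(\theta_0+u^\ell\theta_\ell)/2$. So $v=(u^\ell,-1)/16$ leaves the law of the data unchanged and moves $\tau$ by $(1-u^\ell)/32$. Apply Lemma~\ref{lem:shift}. For $\ell=1$, the domain of $f$ has at most $k+2$ points, which gives the bound on the degree.
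\end{proof}

\begin{lemma}[Treated prior]\label{lem:treated}
There is a prior with responses of degree at most $\ell$, and constants $c_0,t_0>0$ depending only on $k$ and $\ell$, with the following property. If $t\le t_0$, $0<\epsilon\le2^{-\ell-3}$ and
\begin{equation}\label{eq:kl}
27\,\epsilon^2\,t^\ell\,\bigl|\{a\in A:z_a\ge\ell\}\bigr|\le1,
\end{equation}
then the prior has gap $c_0\epsilon$.
\end{lemma}
\begin{proof}
Let $\phi(x)=\prod_{i=\ell}^{2\ell-1}(x-i)$ and $M=\max_{0\le x\le k+\ell}|\phi(x)|$. Let $h$ be uniform on $\{0,\dots,\ell\}$, and put
\[
f(x)=\frac12+\frac{\xi\,\phi(x)}{2M},\qquad v_h=\epsilon(-1)^h\binom\ell hu^{\ell-h}.
\]
Then $\|v\|_1=\epsilon(1+u)^\ell\le1/8$. For $i<\ell$, replacing $\theta$ by $\theta+v$ changes $\Pp(N=i,\xi=1)$ by
\[
\frac1{\ell+1}\sum_{h\ge i}v_h\binom hit^iu^{h-i}=\frac{\epsilon\,t^iu^{\ell-i}}{\ell+1}\sum_h(-1)^h\binom\ell h\binom hi=0,
\]
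because an $\ell$th difference annihilates polynomials of lower degree. So the two laws of $(N_a,y_a)$ differ only on the event $N_a=\ell$, which has probability at most $t^\ell$.

On that event $h_a=\ell$. If $z_a<\ell$, then $\phi(z_a+\ell)=0$ and the outcome is $1/2$ under both laws. If $z_a\ge\ell$, the outcome is a function of a Bernoulli variable whose two means lie in $[1/4,3/4]$ and differ by $\epsilon$. The Kullback--Leibler divergence between these Bernoulli laws is at most $16\epsilon^2/3\le6\epsilon^2$. By \eqref{eq:kl}, the total divergence is at most $6/27$. Pinsker's inequality bounds the total variation distance by $1/3$.

The shift changes $\tau$ by $\epsilon G(u)/\{2M(\ell+1)\}$, where
\[
G(u)=\sum_{h=0}^\ell(-1)^h\binom\ell hu^{\ell-h}\{\phi(k+h)-\phi(0)\}.
\]
Since $\phi$ is monic of degree $\ell\ge1$, we have $G(1)=(-1)^\ell\ell!$. By continuity there is $t_0>0$ with $|G(1-t)|\ge1/2$ for $0\le t\le t_0$. Lemma~\ref{lem:shift} gives the claim with $c_0=1/\{8M(\ell+1)\}$.
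\end{proof}

\paragraph{Choice of pools.} Let $A_1$ be any set of $m$ analysis units, where $1\le m\le n/(400d)$. Put $P_1=\bigcup_{a\in A_1}V_a$ and $P_2=\mathcal R\setminus P_1$, and let $t_1,t_2$ be their treated shares. Counting anchor edges gives $|\mathcal R|\ge nk/d\ge400mk$. Hence $|P_2|\ge399mk\ge100(k+1)m$, and
\begin{equation}\label{eq:pool}
(A_1,P_2,\ell)\text{ is admissible for }1\le\ell\le\min(H,k+1).
\end{equation}
For Theorems~\ref{thm:minimax} and~\ref{thm:necessary}, take $m=\lfloor n/(400dk)\rfloor$. At most $dkm\le n/400$ analysis units have an anchor in $P_1$. Let $A_2$ consist of $\lfloor m/(100d)\rfloor$ of the others. Since $|P_1|\ge m/d$, the triple $(A_2,P_1,1)$ is admissible for large $n$. Both $|A_1|/n$ and $|A_2|/n$ are then bounded below by a positive constant depending only on $k$ and $d$.

\subsection{The Minimax Results}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
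\emph{Case $H\le k<q$.} The upper bound is Theorem~\ref{thm:upper} with $s=1$. For the lower bound, let $\delta=n^{-1/(H+3)}$ and use three priors. Their responses have degree at most $k+1\le q$.

The control priors on $(A_2,P_1,1)$ and $(A_1,P_2,1)$ have gaps $t_1/64$ and $t_2/64$. The third is the treated prior on $(A_1,P_2,H)$. Suppose $t_1,t_2\le\delta$. At most $d\,t_1|P_1|\le dkm\delta\le n\delta$ units of $A_1$ have a treated anchor. So
\[
t_2^H\,\bigl|\{a\in A_1:z_a\ge H\}\bigr|\le n\delta^{H+1}=\delta^{-2},
\]
and \eqref{eq:kl} holds with $\epsilon=2^{-H-3}\delta$. For large $n$ we also have $\delta\le t_0$, so the third gap is $c_02^{-H-3}\delta$.

Thus for every $\T$, the three gaps sum to at least a constant times $\delta$. Under any design, one of them has expectation at least a constant times $\delta$. Since $n^{-1/2}=o(\delta)$, Lemma~\ref{lem:reduce} gives $\Risk\ge c\delta$.

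\emph{Case $k<\min(H,q)$.} The estimator $\tilde\mu=0$ gives $\Risk\le1$. For the lower bound, use the treated prior on $(A_1,P_2,k+1)$, whose responses have degree at most $k+1\le q$. No unit has $z_a\ge k+1$, so \eqref{eq:kl} holds with $\epsilon=2^{-k-4}$. The gap is therefore a positive constant when $t_2\le t_0$. When $t_2>t_0$, the control prior on $(A_1,P_2,1)$ has gap at least $t_0/64$. One of the two gaps has expectation bounded away from zero, and Lemma~\ref{lem:reduce} applies.

\emph{Case $k\ge q$, upper bound.} Use independent Bernoulli$(1/2)$ treatments. Then $z_a\sim\text{Bin}(k,1/2)$ and $N_a\sim\text{Bin}(h_a,1/2)$ are independent. Let $\lambda_0,\dots,\lambda_k$ be the Lagrange basis polynomials on $\{0,\dots,k\}$, and define
\[
\hat f_a(x)=y_a\,2^k\binom k{z_a}^{-1}\lambda_{z_a}(x-N_a),\qquad
\hat\tau_a=\sum_{i=0}^{N_a}2^i\binom{N_a}i\Delta^i\hat f_a(k)-\hat f_a(0).
\]
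Since $f_a$ has degree at most $k$,
\[
\E[\hat f_a(x)\mid N_a]=\sum_{z=0}^kf_a(N_a+z)\lambda_z(x-N_a)=f_a(x).
\]
Also $\E[2^i\binom{N_a}i]=\binom{h_a}i$. By \eqref{eq:newton}, $\E\hat\tau_a=Y_a(\mathbf 1)-Y_a(\mathbf 0)$. Each $\hat\tau_a$ is bounded in terms of $k$ and $H$, and depends only on the treatments in $V_a\cup U_a$. By Lemma~\ref{lem:read} with $L=d$, the average of the $\hat\tau_a$ has variance $O(1/n)$.

\emph{Case $k\ge q$, lower bound.} Take no hidden edges, and let $f_a(x)=(1-x/k)\theta_{a0}+(x/k)\theta_{a1}$, where the $\theta_{aj}$ are independent and uniform on $[1/4,3/4]$. Fix $\T$. The shift $v=(-z_a/k,\,1-z_a/k)/8$ leaves $y_a$ unchanged and moves $\theta_{a1}-\theta_{a0}$ by $1/8$. By Lemma~\ref{lem:shift}, the expected posterior variance of this difference is at least $\frac14(1/16)^2$. The posterior is independent across units, so the Bayes mean squared error for $\mu$ is at least $1/(1024n)$.
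\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
For part 1, $P_1$ and $P_2$ partition $\mathcal R$, so $\max(\E t_1,\E t_2)\ge\bar p$. Apply Lemma~\ref{lem:reduce} to the control prior with $\ell=1$ on the pool that attains the maximum.

For part 2, use $(A_1,P_2,1)$ and write $u=1-t_2$. Let $h$ be uniform on $\{0,1\}$ and $g(z,N)=\xi\,\I(z=k,N=0)$. Then $\tau(\theta)=\theta_0/2$, and the law of the data depends on $\theta$ only through $\theta_0+u\theta_1$. Lemma~\ref{lem:shift} with $v=(u,-1)/16$ gives gap $u/64$. This gap and that of the control prior sum to $1/64$ for every $\T$. Apply Lemma~\ref{lem:reduce} to the one with the larger expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
For the first claim, use \eqref{eq:rmse} with $s=1$, $K=k$, $\Gamma=H+1$ and $p=1/(\log n\log\log n)$. Then $Kp\to0$, so assumption (b) holds for large $n$ and the first term vanishes. The logarithm of the square of the second term is
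\[
(1+o(1))H\log\log n+O(\log\log n)-\log n\le-(\epsilon-o(1))\log n,
\]
so the second term vanishes as well.

For the second claim, take $m=\lfloor n/(400d)\rfloor$ and $\ell=H$ in \eqref{eq:pool}. If $t_2\ge1/H$, the control prior has gap at least $(1-e^{-1})/64$. For $t_2<1/H$, use the prior with $h=H$ always and $f(x)=\xi\,\I(x=k+H)$, for which $\tau(\theta)=\theta_H$. All outcomes are zero unless some unit has $N_a=H$. This event has probability at most $nH^{-H}$, which tends to zero under the stated condition on $H$. For large $n$, Lemma~\ref{lem:shift} with $v=1/8$ gives gap $1/16$. The two gaps thus sum to at least an absolute constant for every $\T$, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
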